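\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ps}{\hat p}
\newcommand{\vdn}{\mathbf d_n}
\newcommand{\Prg}{\mathbb P_{\textsc{rg}(\vdn)}}
\newcommand{\tmix}{t_{\textsc{mix}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\fg}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\newcommand{\cyc}{\operatorname{cyc}}
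\newcommand{\Ret}{\operatorname{Ret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Random-cluster dynamics on scale-free random graphs]{Random-cluster dynamics on power-law random graphs\\ of infinite variance: fast mixing at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Glauber dynamics for the random-cluster model on a uniformly random $n$-vertex simple graph whose degrees are drawn from the power law $\rho_k\propto k^{-\zeta}$, $k\ge k_0$. For $2<\zeta\le 3$, we prove that the mixing time is $n^{1+o(1)}$ for \emph{every} fixed cluster weight $q\ge1$ and \emph{every} fixed edge probability $p\in(0,1)$. Thus the exponential slowdown seen for $q>2$ on complete graphs and on random regular graphs does not occur. The exponent $3$ is sharp: if $\zeta>3$ and $k_0\ge2$, then for every large $q$ the mixing time is $\exp(\Omega(n))$ on an interval of values of $p$. The upper bound extends, under mild regularity assumptions, to degree sequences whose limiting offspring distribution is unbounded and has hazard rate at most $1/k$ at each $k$.

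For $2<\zeta\le3$ this gives an almost linear-time sampler for the ferromagnetic Potts model at all temperatures. On the same graphs, we show that the Potts Glauber dynamics takes $\exp(\Omega(n))$ steps at every finite temperature.
\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a finite graph. The ferromagnetic Potts model with $q\ge2$ spins at inverse temperature $\beta>0$ is the distribution $\mu_G$ on $\{1,\dots,q\}^V$ that weights a configuration by $e^{-\beta}$ for each edge whose endpoints disagree. The \emph{random-cluster model} with parameters $p\in(0,1)$ and $q\ge 1$ is the distribution on subsets $\omega\subset E$ given by
\[
\pi_G(\omega)\propto p^{|\omega|}(1-p)^{|E|-|\omega|}q^{c(\omega)},
\]
where $c(\omega)$ counts the components, or clusters, of $(V,\omega)$. Edges of $\omega$ are called open. We always set $\beta=-\log(1-p)$. For integer $q$, giving each cluster an independent uniform spin turns a sample of $\pi_G$ into a sample of $\mu_G$; see~\cite{Grimmett}.

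The \emph{FK-dynamics} is the Glauber dynamics for $\pi_G$. In each step it picks a uniformly random edge $e$. It makes $e$ open with probability $p$ if the endpoints of $e$ are joined in $\omega\setminus\{e\}$, and with probability
\[
\ps:=\frac{p}{p+q(1-p)}
\]
if they are not. Its mixing time $\tmix$ is the number of steps needed to come within total-variation distance $1/4$ of $\pi_G$ from the worst initial state.

For $q=2$ the mixing time is polynomial on all graphs~\cite{GJ}. For $q>2$ the phase transition is typically of first order, and this creates a window of intermediate temperatures in which the dynamics is exponentially slow. Such a window exists on the complete graph~\cite{BS,GLP} and on random regular graphs~\cite{COGG}. On random regular graphs, fast mixing is known on either side of it: at high temperatures by~\cite{BG21}, and at low temperatures by~\cite{BGPZ,Li}. Inside the window one can sample by starting the chain separately in each phase~\cite{GS}.

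Blanca and Gheissari~\cite{BG23} discovered that the FK-dynamics, unlike the Potts Glauber dynamics, is not hurt by vertices of large degree. They proved $\tmix=\Theta(n\log n)$ on random graphs with prescribed degrees and average branching $\gamma$, when $p$ is below a threshold $p_u(q,\gamma)$ and sufficiently many moments of the degrees are bounded. Their theorem covers power laws with large exponents. It does not reach the \emph{scale-free} range $2<\zeta\le3$, which is the one most used to model real networks. There $\gamma=\infty$, the threshold $p_u$ degenerates to zero, and there is a giant cluster at every $p>0$. Other results for unbounded degrees, such as~\cite{GGS,CGGMSZ}, concern low temperatures.

We show that in the scale-free range the large degrees actually help: they remove the slow window altogether. Fix $\zeta>2$ and an integer $k_0\ge1$. Draw $n$ i.i.d.\ degrees from the law $\rho_k\propto k^{-\zeta}$, $k\ge k_0$, adding one to the last degree if the sum is odd. The \emph{power-law random graph} is a uniformly random simple graph with these degrees.

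\begin{theorem}\label{thm:power}
Let $\cG$ be the power-law random graph with exponent $\zeta$ and minimum degree $k_0$.
\begin{enumerate}
\item Suppose $2<\zeta\le3$. For every $q\ge1$ and every $p\in(0,1)$, with probability $1-o(1)$ the FK-dynamics on $\cG$ has $\tmix=n^{1+o(1)}$.
\item Suppose $\zeta>3$ and $k_0\ge2$. For every sufficiently large $q$ there is an interval of values of $p$ for which, with probability $1-o(1)$, $\tmix=\exp(\Omega(n))$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:potts}
Fix $2<\zeta\le3$, an integer $q\ge2$ and $\beta>0$. With probability $1-o(1)$ over the power-law random graph $\cG$, one can sample from $\mu_\cG$ to total-variation error $\delta\le 1/2$ in time $n^{1+o(1)}\log(1/\delta)$, and the Swendsen--Wang dynamics on $\cG$ mixes in at most $n^{2+o(1)}$ steps.
\end{corollary}

The first claim follows by implementing the updates with a dynamic connectivity data structure~\cite{HLT}. The second follows from Ullrich's comparison of spectral gaps~\cite{Ullrich}. For $q\ge3$ we know of no earlier polynomial-time sampler on these graphs at high or intermediate temperatures. We also know of no earlier model of supercritical sparse random graphs on which the FK-dynamics was shown to be fast for all $p$ and all $q\ge1$.

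The role of the exponent $3$ agrees with predictions in the physics literature~\cite{IT,DGM}. These use mean-field and approximate tree recursions to argue that the first-order transition of the Potts model disappears when the variance of the degrees diverges. Proposition~\ref{prop:fixed-point} below proves a corresponding statement for the exact recursion.

\subsection{Results on random graphs with general degree sequences}

Let $\vdn=(d_1,\dots,d_n)$ be a graphical sequence, let $N=\sum_v d_v$, and let $\Prg$ be the uniform distribution on simple graphs with these degrees. As in~\cite{BG23}, the relevant statistic is the \emph{effective offspring distribution}
\[
\P(D_n=k)=\frac1N\sum_v d_v\,\mathbf 1\{d_v=k+1\}.
\]

\begin{definition}\label{def:regular}
We say that $(\vdn)_n$ \emph{has limit $\rho$} if its empirical degree distribution converges to a law $\rho=(\rho_k)_{k\ge0}$ with $\rho_0<1$, and $\sum_v d_v^{1+\alpha}=O(n)$ for some $\alpha>0$. In this case $N=\Theta(n)$, and $D_n$ converges in law to a variable $D$ with $\P(D=k)\propto(k+1)\rho_{k+1}$. We say that $(\vdn)_n$ \emph{has hubs} if, for some $A>0$ and all large $n$,
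\[
\P\big(D_n\ge(\log n)^2\big)\ge(\log n)^{-A}.
\]
\end{definition}

Our hypothesis on $\rho$ is the following bound on the hazard rate of $D$:
\begin{equation}\label{eq:hazard}
k\,\P(D=k)\le\P(D\ge k).
\end{equation}
If $D$ is unbounded and \eqref{eq:hazard} holds for all large $k$, then $\P(D\ge k+1)\ge(1-1/k)\P(D\ge k)$ for those $k$. Hence $\P(D\ge k)=\Omega(1/k)$ and $\E[D]=\infty$.

\begin{example}\label{ex:laws}
Condition \eqref{eq:hazard} holds for all $k\ge1$ whenever $j^3\rho_j$ is non-decreasing, since then $\sum_{i\ge j}i\rho_i\ge j^3\rho_j\sum_{i\ge j}i^{-2}\ge j^2\rho_j$. This covers $\rho_j\propto(j+b)^{-\zeta}$, $j\ge k_0$, for all $b\ge0$ and $2<\zeta\le3$. It covers the Barab\'asi--Albert degree law $\rho_j\propto 1/(j(j+1)(j+2))$, $j\ge k_0$, and all mixtures of these laws. If we only know that $\rho_j\sim cj^{-\zeta}$ with $2<\zeta<3$, then \eqref{eq:hazard} holds for all large $k$.
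\end{example}

\begin{theorem}\label{thm:general}
Suppose that $(\vdn)_n$ has limit $\rho$ and has hubs, and that $D$ is unbounded. Fix $q\ge1$ and $p\in(0,1)$, and assume one of the following:
\begin{enumerate}[(i)]
\item \eqref{eq:hazard} holds for all $k\ge1$; or
\item \eqref{eq:hazard} holds for all large $k$, and $p<p_0$, where $p_0>0$ depends only on $\rho$.
\end{enumerate}
Then with probability $1-o(1)$, the FK-dynamics on $\cG\sim\Prg$ satisfies
\[
N/8\le\tmix\le n\exp\big((\log\log n)^{10}\big).
\]
\end{theorem}

We have not optimized the $n^{o(1)}$ factor, and we do not know whether it can be reduced to $O(\log n)$. When the variance is finite, no such all-temperature statement holds.

\begin{theorem}\label{thm:slow}
Suppose that $(\vdn)_n$ has limit $\rho$, that $\frac1n\sum_vd_v^2\to\sum_kk^2\rho_k<\infty$, and that $\E[D]>1$. There are $\delta_0>0$ and $q_0$ such that, if $q\ge q_0$ and $q^{1-\delta_0}\le \frac p{1-p}\le q^{1-\delta_0/2}$, then with probability $1-o(1)$ the FK-dynamics on $\cG\sim\Prg$ has $\tmix=\exp(\Omega(n))$.
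\end{theorem}

The same proof shows that the restriction on $p$ in case (ii) of Theorem~\ref{thm:general} cannot be dropped. A heavy tail alone does not remove the slow window; see Remark~\ref{rem:tail}.

\subsection{Slowdown for the corresponding Potts Glauber dynamics}

In the setting of~\cite{BG23}, the Potts Glauber dynamics is slowed by a factor exponential in the maximum degree. With infinite variance the slowdown is exponential in $n$.

\begin{theorem}\label{thm:potts}
Suppose that $(\vdn)_n$ has limit $\rho$ and that $\E[D]=\infty$. For every integer $q\ge2$ and every $\beta>0$, with probability $1-o(1)$ the Potts Glauber dynamics on $\cG\sim\Prg$ has $\tmix=\exp(\Omega(n))$.
\end{theorem}

On power-law graphs with $2<\zeta\le3$, the two chains are therefore separated by an exponential factor at every finite temperature.

\section{Proof outline}\label{sec:outline}

This section states the ingredients of Theorem~\ref{thm:general} and explains where they come from.

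\medskip\noindent\textbf{Notation.}
Constants $c,C>0$ may depend on $p$, $q$ and the constants in Definition~\ref{def:regular}, including $\rho$, and may change from line to line. Statements are for large $n$, and ``w.h.p.'' means with probability $1-o(1)$. The cycle rank of an edge set $F$ is $\cyc(F)=|F|-(n-c(F))$. Except in Lemmas~\ref{lem:pairing} and~\ref{lem:percolation} and in Section~\ref{sec:slow}, we assume the hypotheses of Theorem~\ref{thm:general}. We use the scales
\begin{gather*}
M=\lceil(\log n)^2\rceil,\qquad L=\lceil(\log n)^{A+2}\rceil,\qquad\lambda=\log\log n,\\
r=\lceil\lambda^2\rceil,\qquad R_1=\lceil\lambda^6\rceil,\qquad R_2=\lceil\lambda^8\rceil,\qquad R_*=R_2+r+1.
\end{gather*}
Note that $M^{O(R_*)}=\exp(O(\lambda^9))=n^{o(1)}$.

\subsection{Hubs act as an external field}

A \emph{hub} is a vertex of degree larger than $M$, and all other vertices are \emph{light}. The fraction of half-edges at hubs is $\eta:=\P(D_n\ge M)\ge(\log n)^{-A}$. Let $\cG^\circ$ be the subgraph induced by the light vertices. Let $\widehat\cG$ be the multigraph obtained from $\cG$ by identifying all hubs into one \emph{ghost} vertex $\fg$, and write $\hat\pi=\pi_{\widehat\cG}$. A \emph{ghost edge} joins a light vertex to $\fg$.

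Since $\E[D]=\infty$, percolation on $\cG$ with any fixed parameter connects all the hubs (Lemma~\ref{lem:percolation}). After one unit of continuous time, the dynamics on $\cG$ therefore behaves like the dynamics on $\widehat\cG$. The latter is a model on a graph of maximum degree $M$, in an external field of density $\eta$.

\subsection{Uniqueness on the Galton--Watson tree}

On a tree, the random-cluster model is solved by passing \emph{messages} in $[0,\beta]$. A vertex that receives $m_1,\dots,m_k$ from its children sends $\varphi(m_1+\dots+m_k)$ to its parent, where
\begin{equation}\label{eq:phi}
\varphi(h)=\log\frac{e^{\beta+h}+q-1}{e^h+e^\beta+q-2}\,.
\end{equation}
For a law $\nu$ on $[0,\beta]$, let $\Psi\nu$ be the law of $\varphi(m_1+\dots+m_D)$, where the $m_i$ are i.i.d.\ with law $\nu$ and independent of $D$. For large $q$ the function $\varphi$ is not concave, which is the source of phase coexistence on regular trees. Condition~\eqref{eq:hazard} supplies a substitute for concavity after averaging over $D$.

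\begin{proposition}\label{prop:fixed-point}
The map $\Psi$ has exactly one fixed point $\nu_*\ne\delta_0$, and $\Psi^k\nu\to\nu_*$ weakly for every $\nu\ne\delta_0$. Moreover, $\nu_*$ is linearly stable in the following sense. Let $(D^{(i)},s_i)_{i\ge1}$ be i.i.d., where $D^{(i)}$ has the law of $D$ and $s_i$ is a sum of $(D^{(i)}-1)_+$ independent samples of $\nu_*$. Put $h_1=m+s_1$ and $h_{i+1}=\varphi(h_i)+s_{i+1}$. Then
\begin{equation}\label{eq:stable}
\E\Big[\sup_{m\in[0,\beta]}\prod_{i=1}^\ell D^{(i)}\varphi'(h_i)\Big]\le Ce^{-c\ell}\qquad\text{for all }\ell\ge1.
\end{equation}
\end{proposition}

This is the main new idea of the paper. We show that $\Psi$ is strictly sub-homogeneous under thinning of the messages, and then use Krasnosel'skii's argument for such maps~\cite{Kras}. The order we use is dual to a cone of functions with log-Lipschitz derivative, a device from the theory of transfer operators (see, e.g.,~\cite{Liverani}).

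\subsection{Correlation decay in blocks}

For a light vertex $v$, put $R_v=R_1$ if the ball of radius $R_1$ around $v$ in $\cG^\circ$ induces a tree, and $R_v=R_2$ otherwise. The \emph{block} $B_v$ is the ball of radius $R_v$ around $v$ in $\cG^\circ$. Its vertices at distance exactly $R_v$ form $\partial B_v$, and the others are \emph{interior}. Its edge set $E(B_v)$ consists of all edges of $\widehat\cG$ at interior vertices, including ghost edges.

A configuration $\omega$ induces a \emph{boundary condition} $\xi_v(\omega)$, namely the partition of $\partial B_v\cup\{\fg\}$ given by connectivity in $\omega\setminus E(B_v)$. We write $\xi\le\xi'$ if $\xi$ is finer than $\xi'$. For $S\subset\partial B_v$, let $[S]$ be the boundary condition whose only non-singleton class is $S\cup\{\fg\}$. Let $\pi_v^S$ be the random-cluster measure on $E(B_v)$ with boundary condition $[S]$, and let $\pi_v^S(e)$ be the probability that $e$ is open. The \emph{influence} of $x\in\partial B_v$ is
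\[
I(v,x)=\max_{S\subset\partial B_v}\ \max_{e\ni v}\ \big(\pi_v^{S\cup\{x\}}(e)-\pi_v^S(e)\big).
\]

\begin{theorem}\label{thm:influence}
W.h.p., every light vertex $x$ satisfies $\sum_{v:\,x\in\partial B_v}I(v,x)\le e^{-\lambda^5}$.
\end{theorem}

The maximum over $S$ is affordable because, at a distance $r$ from the boundary, the ghost field has already brought the messages close to equilibrium, even if the boundary is free.

\subsection{Stability of the boundary conditions}

Changing one edge can in principle change boundary conditions arbitrarily far away. The next result shows that, near a typical configuration, each changed edge affects few boundary vertices.

\begin{theorem}\label{thm:boundary}
W.h.p., $\cG$ is such that $Z\sim\hat\pi$ has the following property with probability at least $1-n^{-10}$. For all $Y\subset Z\subset X$ there is a set $U$ of at most $e^{C\lambda^2}|X\setminus Y|$ light vertices such that every light vertex $v$ satisfies one of:
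\begin{enumerate}[(a)]
\item $X$ and $Y$ agree on $E(B_v)$, and $\xi_v(X)=\xi_v(Y)$;
\item there is $S\subset\partial B_v$ with $[S]\le\xi_v(Y)\le\xi_v(X)\le[S\cup(U\cap\partial B_v)]$.
\end{enumerate}
\end{theorem}

Together with local mixing, Theorems~\ref{thm:influence} and~\ref{thm:boundary} show that the expected number of disagreements between the extremal chains halves in each time window of length $n^{o(1)}$. Censoring to blocks in this way goes back to Mossel and Sly~\cite{MS}. For the FK-dynamics on random regular graphs, Li~\cite{Li}, motivated by~\cite{LS}, contracts the disagreements using a stationary chain held between the extremal ones, and enlarges the blocks that contain a cycle. We use the same outer scheme. The inputs are different: we have to work with a random, non-concave recursion in place of a scalar one, and our boundary estimates come from the hubs and not from expansion.

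\subsection{Organization of the remainder of the paper}

Section~\ref{sec:tree} treats the Galton--Watson tree. Section~\ref{sec:graph} collects estimates on the random graph. Theorem~\ref{thm:boundary} is proved in Section~\ref{sec:boundary}, and Theorem~\ref{thm:influence} in Section~\ref{sec:blocks}. Section~\ref{sec:main} proves Theorems~\ref{thm:general} and~\ref{thm:power}. Section~\ref{sec:slow} proves Theorems~\ref{thm:slow} and~\ref{thm:potts}.

\section{Uniqueness and exponential decay on Galton--Watson trees}\label{sec:tree}

The function $\varphi$ increases from $\varphi(0)=0$ to $\varphi(\infty)=\beta$, and
\[
\varphi'(h)=\frac{e^h(e^\beta-1)(e^\beta+q-1)}{(e^{\beta+h}+q-1)(e^h+e^\beta+q-2)}\,.
\]
From this formula we read off, for $h\ge0$,
\begin{equation}\label{eq:phi-facts}
\varphi'(0)=\ps,\qquad 0<\varphi'(h)\le\min\{p,Ce^{-h}\},\qquad|(\log\varphi')'(h)|\le1.
\end{equation}
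We also need the recursion in which hubs are wired. Let $\Psi_n\nu$ be the law of the variable that equals $\beta$ if $D_n\ge M$, and equals $\varphi(m_1+\dots+m_{D_n})$ otherwise. Both $\Psi$ and $\Psi_n$ preserve stochastic domination. If $\nu_n\to\nu$ weakly, then $\Psi\nu_n$ and $\Psi_n\nu_n$ both converge to $\Psi\nu$.

\subsection{An order on message distributions}

Put $\Lambda=1/(1-p)$. Let $\cK$ be the cone of $C^1$ functions $F$ on $[0,\beta]$ such that $F(0)=0$, $F'>0$, and $\log F'$ is $\Lambda$-Lipschitz. It contains the identity and is closed under finite-valued positive mixtures. Every $F\in\cK$ satisfies
\begin{equation}\label{eq:linear}
e^{-\Lambda\beta}F'(0)\,m\le F(m)\le e^{\Lambda\beta}F'(0)\,m.
\end{equation}
For $F\in\cK$ and $s\ge0$, define
\[
F_s(m)=F(\varphi(s+m))-F(\varphi(s)).
\]
By \eqref{eq:phi-facts}, the logarithm of $(F\circ\varphi)'$ is Lipschitz on $[0,\infty)$ with constant $\Lambda p+1=\Lambda$. Therefore
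\begin{equation}\label{eq:Fs}
F_s\in\cK,\qquad e^{-\Lambda s}F_0\le F_s\le e^{\Lambda s}F_0,\qquad F_0\ge c_0F\quad\text{with }c_0=\ps\, e^{-2\Lambda\beta}.
\end{equation}
The last inequality uses \eqref{eq:linear} and $F_0'(0)=\ps F'(0)$.

Write $\ip\nu F=\int F\,d\nu$, and say that $\nu\preceq\nu'$ if $\ip\nu F\le\ip{\nu'}F$ for all $F\in\cK$. Stochastic domination implies this relation. Both $\Psi$ and $\Psi_n$ preserve $\preceq$: replace the incoming messages one at a time, and use that $F_s\in\cK$ for every value $s$ of the sum of the others. Every $C^2$ function vanishing at $0$ is a difference of two elements of $\cK$. So convergence of $\ip{\nu_n}F$ to $\ip\nu F$ for all $F\in\cK$ implies weak convergence.

For $\theta\in(0,1]$, the \emph{thinning} of $\nu$ is $\nu^\theta=\theta\nu+(1-\theta)\delta_0$. Thus $\ip{\nu^\theta}F=\theta\ip\nu F$.

\begin{lemma}\label{lem:growth}
There is $\theta_1\in(0,1/2]$ such that $\Psi\delta_\beta^\theta\succeq\delta_\beta^{2\theta}$ and $\Psi_n\delta_\beta^\theta\succeq\delta_\beta^{2\theta}$ for all $\theta\le\theta_1$ and all large $n$.
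\end{lemma}

\begin{proof}
Since $\E[D]=\infty$, we can fix $K\ge2$ with $c_0\E[D\wedge K]\ge8$. Put $\theta_1=1/K$. The outgoing message is at least $\varphi(\beta)$ if the vertex is a hub or if some incoming message equals $\beta$. Under $\Psi_n\delta_\beta^\theta$ this has probability at least
\[
\E\big[1-(1-\theta)^{D_n\wedge K}\big]\ge\tfrac\theta2\,\E[D_n\wedge K]\ge2\theta/c_0.
\]
By \eqref{eq:Fs}, $F(\varphi(\beta))\ge c_0F(\beta)$, so $\ip{\Psi_n\delta_\beta^\theta}F\ge2\theta F(\beta)$. The same argument applies to $\Psi$.
\end{proof}

\subsection{Strict sub-homogeneity}

Fix $\nu\ne\delta_0$, and let $S_k$ be a sum of $k$ independent samples of $\nu$. For $F\in\cK$ define
\[
\cA_\nu F=\sum_{k\ge1}k\,\P(D=k)\,\E[F_{S_{k-1}}].
\]
By \eqref{eq:phi-facts}, the derivative of $\E[F_{S_{k-1}}]$ is at most a constant times $\E[e^{-S_{k-1}}]$, which decays geometrically in $k$. So the series converges and $\cA_\nu F\in\cK$. The operator $\cA_\nu$ is the adjoint of the linearization of $\Psi$ at $\nu$.

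\begin{lemma}\label{lem:key}
There is $\delta\in(0,1)$ such that, for all $\nu\ne\delta_0$ and $F\in\cK$,
\begin{equation}\label{eq:key}
\ip\nu{\cA_\nu F}\le\ip{\Psi\nu}F-\delta\ip\nu F.
\end{equation}
Consequently, for all $\theta\in(0,1]$,
\begin{equation}\label{eq:subhom}
\ip{\Psi\nu^\theta}F\ge\theta\ip{\Psi\nu}F+\delta\,\theta\log(1/\theta)\ip\nu F.
\end{equation}
\end{lemma}

\begin{proof}
Let $g_k=\E[F(\varphi(S_k))-F(\varphi(S_{k-1}))]=\E\ip\nu{F_{S_{k-1}}}\ge0$. Then
\[
\ip{\Psi\nu}F=\sum_{k\ge1}\P(D\ge k)\,g_k,\qquad\ip\nu{\cA_\nu F}=\sum_{k\ge1}k\,\P(D=k)\,g_k.
\]
The difference is $\sum_kb_kg_k$, where $b_k=\P(D\ge k)-k\P(D=k)$. By \eqref{eq:Fs} we have $g_1\ge c_0\ip\nu F$, so it suffices to show that $\sum_kb_kg_k\ge cg_1$.

In case (i) of Theorem~\ref{thm:general}, all $b_k$ are non-negative and $b_1=\P(D\ge2)>0$, so we are done. In case (ii), fix $K$ such that $b_k\ge0$ for $k>K$. We have $\sum_{k\le K}b_k=K\P(D>K)>0$. By \eqref{eq:Fs}, $e^{-\Lambda\beta K}\le g_k/g_1\le e^{\Lambda\beta K}$ for $k\le K$. Now $\Lambda\beta$ does not depend on $q$ and tends to $0$ with $p$. So there is $p_0(\rho)>0$ such that $\sum_{k\le K}b_kg_k\ge\frac12K\P(D>K)g_1$ for $p<p_0$. This proves \eqref{eq:key}.

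Next, let $f(\theta)=\ip{\Psi\nu^\theta}F$. Given $D=k$, the expectation defining $f$ is multilinear in the laws of the $k$ messages. Differentiating gives $\theta f'(\theta)=\ip{\nu^\theta}{\cA_{\nu^\theta}F}$. The differentiated series converges locally uniformly on $(0,1]$, by the geometric decay noted above. Applying \eqref{eq:key} to $\nu^\theta$ yields $\theta f'\le f-\delta\theta\ip\nu F$, that is, $(f/\theta)'\le-\delta\ip\nu F/\theta$. Integrating from $\theta$ to $1$ gives \eqref{eq:subhom}.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{prop:fixed-point}}}]
The laws $\Psi^k\delta_\beta$ decrease stochastically to a fixed point $\nu_*$. By Lemma~\ref{lem:growth} they all satisfy $\Psi^k\delta_\beta\succeq\delta_\beta^{\theta_1}$, so $\nu_*\ne\delta_0$.

Let $\nu\ne\delta_0$. By \eqref{eq:linear}, $\nu\succeq\nu_*^\theta$ for some $\theta\in(0,1]$. By \eqref{eq:subhom}, this implies $\Psi\nu\succeq\nu_*^{\theta'}$ with $\theta'=\theta+\delta\theta\log(1/\theta)\le1$. The iterates of $\theta\mapsto\theta'$ increase to $1$. Since also $\Psi^k\nu\preceq\Psi^k\delta_\beta$, we get $\Psi^k\nu\to\nu_*$. In particular $\nu_*$ is the only fixed point other than $\delta_0$.

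For stability, let $F^{(\ell)}=\cA_{\nu_*}^\ell(\mathrm{id})\in\cK$. By \eqref{eq:key}, $\ip{\nu_*}{F^{(\ell)}}\le(1-\delta)^\ell\beta$. By \eqref{eq:linear}, $(F^{(\ell)})'(0)\le C(1-\delta)^\ell$. The chain rule gives
\[
(F^{(\ell)})'(m)=\E\Big[\prod_{i=1}^\ell D^{(i)}\varphi'(h_i)\Big].
\]
For fixed $s_1,\dots,s_\ell$, the function $m\mapsto\prod_i\varphi'(h_i)$ is the derivative of an element of $\cK$, by repeated use of \eqref{eq:Fs}. Its supremum is thus at most $e^{\Lambda\beta}$ times its value at $m=0$. This proves \eqref{eq:stable}.
\end{proof}

\subsection{Sums over paths}

Consider a graph whose vertices are marked as hubs or light. For a directed edge $(u,u')$, set $m_0^-(u,u')=0$ and $m_0^+(u,u')=\beta$, and recursively
\[
m_{i+1}^\pm(u,u')=\begin{cases}\beta&\text{if $u$ is a hub},\\ \varphi\big(\sum_{u''\sim u,\ u''\ne u'}m_i^\pm(u'',u)\big)&\text{if $u$ is light}.\end{cases}
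\]
Let $P=(x_0,\dots,x_j)$, $j\ge1$, be a path whose inner vertices are light. For $1\le i<j$, let $s_i^\pm$ be the sum of $m_r^\pm(u,x_i)$ over the neighbors $u\notin\{x_{i-1},x_{i+1}\}$ of $x_i$. The \emph{weight} of $P$ is
\begin{equation}\label{eq:weight}
w(P)=\sup\prod_{i=1}^{j-1}\varphi'(h_i),\qquad h_1=m+s_1,\quad h_{i+1}=\varphi(h_i)+s_{i+1},
\end{equation}
where the supremum is over $m\in[0,\beta]$ and $s_i\in[s_i^-,s_i^+]$. From the definition,
\begin{equation}\label{eq:submult}
w(P)\le p^{j-1},\qquad w(P)\le w(x_0,\dots,x_{i+1})\,w(x_i,\dots,x_j)\quad\text{for }0\le i<j.
\end{equation}

Let $\mathcal T_n$ be the following random tree. The root has one child. Each other vertex has an independent label distributed as $D_n$. It is a hub with no children if its label is at least $M$, and otherwise it is light and its label is its number of children. Let $W_j$ be the total weight of the paths of length $j$ from the root.

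\begin{lemma}\label{lem:mean}
There is a constant $\ell$ such that $\E[W_{k+1}]\le2^{-k/\ell}$ for all multiples $k$ of $\ell$ and all large $n$.
\end{lemma}

\begin{proof}
Let $m^-\le m^+$ be the messages $m_r^\pm$ sent by a vertex of $\mathcal T_n$ to its parent. Their laws are $\Psi_n^r\delta_0$ and $\Psi_n^r\delta_\beta$. We first show that both converge to $\nu_*$.

We have $\Psi_n\delta_0=\delta_\beta^\eta$ with $\eta\ge(\log n)^{-A}$. By Lemma~\ref{lem:growth}, $\Psi_n^i\delta_0\succeq\delta_\beta^{\theta_1}$ for all $i\ge C\lambda$. Since $r\ge\lambda^2$, for every fixed $j$ and large $n$ we get
\[
\Psi_n^j\delta_\beta^{\theta_1}\preceq\Psi_n^r\delta_0\preceq\Psi_n^r\delta_\beta\preceq\Psi_n^j\delta_\beta.
\]
Let $n\to\infty$ and then $j\to\infty$. By Proposition~\ref{prop:fixed-point}, both $m^-$ and $m^+$ converge in law to $\nu_*$. As they are ordered, also $\E[m^+-m^-]\to0$.

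Summing over the numbers of children of the inner vertices of the path gives
\begin{equation}\label{eq:spine}
\E[W_{\ell+1}]=\sum_{1\le k_1,\dots,k_\ell<M}\Big(\prod_{i=1}^\ell k_i\P(D_n=k_i)\Big)\,\E[w\mid k_1,\dots,k_\ell].
\end{equation}
Here $w$ is given by \eqref{eq:weight}, and the pairs $(s_i^-,s_i^+)$ are independent sums of $k_i-1$ copies of $(m^-,m^+)$. The weight $w$ is a bounded continuous function of these pairs, so each term converges as $n\to\infty$. Moreover $w\le\prod_iCe^{-s_i^-}$ and $\E[e^{-m^-}]\le1-c$, so the terms are dominated by the summable array $\prod_iCk_i(1-c)^{k_i-1}$. Hence $\E[W_{\ell+1}]$ converges to the left side of \eqref{eq:stable}. Fix $\ell$ so that this limit is less than $1/2$.

For a multiple $k$ of $\ell$, cut the path into $k/\ell$ pieces using \eqref{eq:submult}. These pieces are independent in the formula \eqref{eq:spine} for $\E[W_{k+1}]$, and the lemma follows.
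\end{proof}

\begin{lemma}\label{lem:tree-sums}
With probability at least $1-n^{-20}$, we have $W_j\le\exp(C\lambda^5-cj)$ for all $1\le j\le R_2$.
\end{lemma}

\begin{proof}
Let $k=\ell\lceil\lambda^4\rceil$ and fix $j\ge1$. Condition on the labels of all vertices at depth less than $j+r$. This determines the weights of all paths of length $j$ from the root. For a vertex $y$ at depth $j+r$, let $a_y\le p^{j-1}$ be the weight of the path from the root to the ancestor of $y$ at depth $j$. Then $\sum_ya_y\le M^rW_j$.

Let $V_y\le M^k$ be the total weight of the descending paths of length $k+1$ whose second vertex is $y$. Conditionally, the $V_y$ are independent copies of $W_{k+1}$. By \eqref{eq:submult}, $W_{j+r+k}\le\sum_ya_yV_y$.

A sum $\Sigma$ of independent variables in $[0,b]$ satisfies $\E[e^{\Sigma/b}]\le e^{2\E[\Sigma]/b}$, and so $\P(\Sigma>2\E[\Sigma]+bM)\le e^{-M}$. Using Lemma~\ref{lem:mean}, we find that with probability at least $1-R_2e^{-M}$,
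\[
W_{j+r+k}\le2M^r2^{-k/\ell}W_j+M^{k+1}p^{j-1}\qquad\text{for all }1\le j\le R_2.
\]
Let $c_1=\min\{1/(2\ell),\log(1/p)\}$. Since $M^r=e^{O(\lambda^3)}$, we have $2M^r2^{-k/\ell}\le e^{-c_1(r+k)}$. Therefore $e^{c_1j}W_j$ increases by at most $e^{C\lambda^5}$ when $j$ increases by $r+k$. For $j\le r+k$ it is at most $e^{C\lambda^5}$, because $W_j\le M^j$. As $R_2=O(\lambda^8)$, the lemma follows with $c=c_1$.
\end{proof}

\section{Random-graph estimates}\label{sec:graph}

Give each vertex $v$ a set of $d_v$ half-edges. Then $\cG\sim\Prg$ is the graph of a uniformly random perfect matching of the half-edges among those that produce a simple graph. With heavy tails, an unconditioned matching is unlikely to be simple, so we work with this conditioned law directly.

\subsection{Revealing the graph}

Let $J$ be the sum of the $1+\max_vd_v$ largest degrees. Since $\sum_vd_v^{1+\alpha}=O(n)$, we have $\max_vd_v=O(n^{1/(1+\alpha)})$, and H\"older's inequality gives $J\le n^{1-c}$. The following is a standard switching estimate; compare~\cite{McKay,GO}.

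\begin{lemma}\label{lem:pairing}
Suppose that $(\vdn)_n$ has limit $\rho$. Condition on the matching containing a given set $\cM$ of at most $N/8$ pairs. For any two half-edges $a,b$ not covered by $\cM$,
\[
\P(a\text{ is matched to }b\mid\cM)\le\frac1{N-2|\cM|-2J}\le\frac2N.
\]
\end{lemma}

\begin{proof}
Take a simple matching that contains $\cM$ and $ab$. Choose a half-edge $a'$ not covered by $\cM$, with partner $b'$, subject to two conditions. The vertex of $a'$ is neither equal nor adjacent to that of $a$, and the vertex of $b'$ is neither equal nor adjacent to that of $b$. There are at least $N-2|\cM|-2J$ choices. Replacing $ab,a'b'$ by $aa',bb'$ gives a simple matching that contains $\cM$. From it we can recover both the original matching and $a'$.
\end{proof}

Taking complements, the partner of $a$ lies in a given set $S\not\ni a$ of uncovered half-edges with probability at least $(|S|-2J)/N$. Also, its law is within $O((|\cM|+J)/N)$ of the uniform law on all $N$ half-edges in total variation.

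\subsection{Percolation connects the hubs}

\begin{lemma}\label{lem:percolation}
Suppose that $(\vdn)_n$ has limit $\rho$, and fix $\theta\in(0,1]$ with $\theta\,\E[D]>1$. Then w.h.p.\ $\cyc(\cG)=\Omega(n)$. Moreover, there are constants $\eps,c,k_1>0$, depending also on $\theta$, with the following property. Let $k\ge k_1$ be an integer, and let $H$ be a non-empty set of vertices of degree at least $k$ with $k|H|\le\eps n$. Draw $\cG$, and open each edge independently with probability $\theta$. With probability at least $1-e^{-ck|H|}$, some cluster contains more than $3|H|/4$ vertices of $H$.
\end{lemma}

\begin{proof}
Fix $K$ and $\delta>0$ with $\theta\,\E[D\mathbf 1\{D<K\}]\ge1+4\delta$. Call a vertex \emph{small} if its degree is between $1$ and $K$, and take $k_1>K$.

We run the following exploration for $t=\lfloor\eps_1n\rfloor$ steps, where $\eps_1$ is a small constant. If no half-edge is active, first activate those of an untouched small vertex. Then reveal the partner of an active half-edge and the state of the resulting edge. Matched half-edges are no longer active. If the edge is open and leads to an untouched small vertex, activate the other half-edges of that vertex. At all times, the active half-edges belong to a single cluster.

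Apart from restarts, which only add to it, the number of active half-edges has increments in $[-2,K]$. By Lemma~\ref{lem:pairing}, their conditional mean is at least $4\delta-O(K^2\eps_1)-o(1)\ge2\delta$. By Azuma's inequality, with probability $1-e^{-cn}$ we end with a set $\mathcal R$ of at least $\delta t$ unmatched half-edges, all in one cluster.

If we now match $\lfloor\delta t/4\rfloor$ half-edges of $\mathcal R$ one at a time, each is matched inside $\mathcal R$ with conditional probability at least $c$. Each such edge raises the cycle rank by one. This proves the first claim.

For the second claim, take $\eps=\delta\eps_1/4$ and mark $k$ half-edges at each vertex of $H$. Fix $H'\subset H$ with $|H'|\ge|H|/4$. The exploration uses marked half-edges only as partners. So the number it uses at $H'$ is dominated by a binomial variable with $t$ trials and mean $2tk|H'|/N\le k|H'|/8$. This number is at most $k|H'|/2$, except with probability $e^{-ck|H'|}$.

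After the exploration, match the remaining marked half-edges of $H'$ one at a time. This gives at least $k|H'|/4$ trials, throughout which at least $\delta t/2$ half-edges of $\mathcal R$ are unmatched. Each trial produces an open edge to $\mathcal R$ with conditional probability at least $c$. A union bound over $H'$ shows that the cluster of $\mathcal R$ misses a quarter or more of $H$ with probability at most $e^{-cn}+2^{|H|+1}e^{-ck|H|}$. Taking $k_1$ large finishes the proof.
\end{proof}

\subsection{Sums over paths in the random graph}

\begin{lemma}\label{lem:graph-sums}
W.h.p., the following hold for every light vertex $x$.
\begin{enumerate}
\item The ball of radius $2R_*$ around $x$ in $\cG^\circ$ induces a graph with at most one cycle.
\item For $1\le j\le R_2$, the self-avoiding paths of length $j$ from $x$ in $\cG^\circ$ have total weight at most $\exp(C\lambda^5-cj)$.
\end{enumerate}
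\end{lemma}

\begin{proof}
Revealing the ball takes $n^{o(1)}$ steps. By Lemma~\ref{lem:pairing}, each step hits an already discovered light vertex with probability $n^{-1+o(1)}$. Two such steps occur with probability $n^{-2+o(1)}$, and a union bound over $x$ gives (1).

Call a directed edge $(x,x')$ of $\cG^\circ$ \emph{acyclic} if the non-backtracking walks in $\cG^\circ$ of length at most $R_*$ that start with it end at distinct vertices, all different from $x$. Starting from a fixed half-edge at $x$, explore to depth $R_*$, stopping at hubs. By Lemma~\ref{lem:pairing}, the probability that the edge is acyclic and that we see a given tree is at most $(1+n^{-c})^{n^{o(1)}}\le2$ times the probability of that tree under $\mathcal T_n$. The tree determines the weights of all paths of length at most $R_2$ that start with $(x,x')$. By Lemma~\ref{lem:tree-sums} and a union bound, w.h.p.\ the paths of length $j\le R_2$ starting with any given acyclic edge have total weight at most $\exp(C\lambda^5-cj)$. We may assume that $e^{-c}\ge p$.

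Now fix $x$ and assume (1). If the ball is a tree, then every edge out of $x$ is acyclic and (2) follows. Otherwise, consider a self-avoiding path of length $j$ from $x$. It first takes $i\ge0$ steps towards or along the cycle, and for each $i$ there are at most two ways to do so. If $i<j$, its next edge points away from the cycle and is therefore acyclic. By \eqref{eq:submult}, the total weight is at most
\[
2p^{j-1}+\sum_{i=0}^{j-1}2p^iM\exp\big(C\lambda^5-c(j-i)\big).
\]
This gives (2) after increasing $C$.
\end{proof}

\section{Boundary conditions near a stationary configuration}\label{sec:boundary}

In this section we prove Theorem~\ref{thm:boundary}. To each boundary vertex of each block we attach a small set of vertices that certifies its class in the boundary condition. We then show that every vertex lies in few of these sets.

\subsection{Revealing the graph together with the configuration}

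Consider the joint law of $\cG\sim\Prg$ and $Z\sim\hat\pi$. A \emph{history} is a set of matched pairs together with their states in $Z$.

\begin{lemma}\label{lem:joint}
Condition on a history with at most $\sqrt n$ pairs, and let $a$ be a half-edge that it does not cover. Then $a$ is matched to any given half-edge with probability at most $C/n$. With probability at least $c\eta$, it is matched to a hub by an open edge.
\end{lemma}

\begin{proof}
The joint probability of a matching and a configuration $\omega$ is proportional to $(e^\beta-1)^{|\omega|}q^{c(\omega)}/\mathcal Z$. Here clusters are counted in $\widehat\cG$, and $\mathcal Z$ is the sum of the numerator over all $\omega$. Adding or removing an edge of the graph, in either state, changes both the numerator and $\mathcal Z$ by bounded factors. So the switching in Lemma~\ref{lem:pairing} changes the joint probability by a bounded factor, whichever states we give the two new edges. Giving them the states of the two old edges keeps the switching injective, and proves the first claim.

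For the second claim, start from any outcome consistent with the history, and let $b$ be the partner of $a$. Perform the switching with $a'$ at a hub, and declare both new edges open. There are at least $\eta N-2J-2\sqrt n\ge\eta N/2$ choices of $a'$. Each resulting outcome arises in at most $4N$ ways, as it suffices to specify $b$ and the two old states. The claim follows.
\end{proof}

\subsection{Certificates}

For a set $F$ of edges of $\cG^\circ$, let $\Gamma_F(x)$ be the smallest ball around $x$ in $F$ that has at least $L$ vertices. If the component of $x$ has fewer than $L$ vertices, let $\Gamma_F(x)$ be that component. In both cases $\Gamma_F(x)$ has radius at most $L$ and at most $L(M+1)$ vertices.

Let $Z^\circ$ be the restriction of $Z$ to $\cG^\circ$. The \emph{certificate} of $x\in\partial B_v$ is
\[
\Gamma(v,x)=\Gamma_{Z^\circ\setminus E(B_v)}(x).
\]
It contains no interior vertex of $B_v$. We call it \emph{anchored} if one of its vertices has a ghost edge that is open in $Z$. For a light vertex $y$, define the set of \emph{returning} vertices
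\[
\Ret(y)=\big\{x:\text{ for some }v\text{ with }y\in B_v,\ x\in\partial B_v\text{ and }\Gamma(v,x)\cap\partial B_v\ne\{x\}\big\}.
\]

\begin{lemma}\label{lem:good}
W.h.p., $\cG$ is such that $Z\sim\hat\pi$ satisfies the following with probability at least $1-n^{-10}$.
\begin{enumerate}
\item Every certificate with at least $L$ vertices is anchored.
\item Every light vertex $y$ has $|\Ret(y)|\le2^{20}(2R_2+L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality, it suffices to bound the failure probability under the joint law by $n^{-15}$.

For (1), fix $v$ and $R\in\{R_1,R_2\}$. Reveal the edges at the light vertices at distance less than $R$ from $v$. Then, from a vertex $x$ at distance $R$, run a breadth-first search along the remaining edges of $Z^\circ$. To find $L$ vertices, the search must match at least $L-1$ new half-edges, all at vertices of the certificate. By Lemma~\ref{lem:joint}, the probability that none of them forms an open ghost edge is at most $(1-c\eta)^{L-1}\le e^{-c(\log n)^2}$. Take a union bound over $v$, $R$ and $x$.

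For (2), reveal all edges at light vertices within distance $2R_2$ of $y$. This determines the blocks that contain $y$. Then reveal all certificates of these blocks. This takes $n^{o(1)}$ steps in total. By Lemma~\ref{lem:joint}, except with probability $n^{-20}$, at most $20$ steps hit an already discovered light vertex. The revealed part of $\cG^\circ$ then has cycle rank at most $20$, so it contains at most $2^{20}$ cycles.

Let $x\in\Ret(y)$, with block $B_v$. A shortest open path outside $E(B_v)$ leads from $x$ to the rest of $\partial B_v$ in at most $L$ steps. A path of length at most $2R_2$ through the interior of $B_v$ leads back to $x$. So $x$ lies on a revealed cycle of length at most $2R_2+L$, and (2) follows.
\end{proof}

The next lemma is deterministic. Let $\Gamma^*(y)$ be the set obtained from $\{y\}$ by applying the map $S\mapsto\bigcup_{z\in S}\Gamma_{Z^\circ}(z)$ a total of $\lceil\log_2L\rceil+2$ times. It does not depend on any block, and
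\begin{equation}\label{eq:gamma-size}
|\Gamma^*(y)|\le(L(M+1))^{\lceil\log_2L\rceil+2}\le e^{C\lambda^2}.
\end{equation}

\begin{lemma}\label{lem:congestion}
If $y\in\Gamma(v,x)$, then $\Gamma^*(y)$ contains a vertex of $\Gamma(v,x)\cap\partial B_v$.
\end{lemma}

\begin{proof}
Let $F=Z^\circ\setminus E(B_v)$, and let $y=y_0,\dots,y_d=x$ be a geodesic in $F$. We may assume that $d\ge1$. The $F$-ball of radius $d-1$ around $x$ has fewer than $L$ vertices, so $d\le L$. Clearly $y_1\in\Gamma_{Z^\circ}(y_0)$.

Take $1\le i\le d$. Let $t\le d-i$ be the $F$-distance from $y_i$ to $\partial B_v$, and let $s=\min\{i,t\}$. Balls of radius at most $t$ around $y_i$ are the same in $F$ and in $Z^\circ$. The ball of radius $s-1$ around $y_i$ lies in the $F$-ball of radius $d-1$ around $x$, so it has fewer than $L$ vertices. Hence $\Gamma_{Z^\circ}(y_i)$ contains the ball of radius $s$ around $y_i$, and this ball lies in $\Gamma(v,x)$.

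If $t\le i$, this ball contains a vertex of $\partial B_v$. Otherwise $2i<d$, and it contains $y_{2i}$. Applying this with $i=1,2,4,\dots$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:boundary}}}]
Suppose that $Z$ satisfies both conclusions of Lemma~\ref{lem:good}, and let $Y\subset Z\subset X$. Let $V_0$ be the set of light endpoints of edges in $X\setminus Y$. Put
\[
U_0=\bigcup_{y\in V_0}\Gamma^*(y),\qquad U=U_0\cup\bigcup_{y\in U_0}\Ret(y).
\]
By \eqref{eq:gamma-size} and Lemma~\ref{lem:good}(2), $|U|\le e^{C\lambda^2}|X\setminus Y|$.

Suppose that a certificate $\Gamma(v,x)$ is disjoint from $V_0$. Then $X$, $Y$ and $Z$ agree on all edges at its vertices, and one of two things happens.
\begin{itemize}
\item It is anchored. Then $x$ is in the class of $\fg$ in both $\xi_v(X)$ and $\xi_v(Y)$.
\item It is not anchored. By Lemma~\ref{lem:good}(1), it is then the entire cluster of $x$ in $Z\setminus E(B_v)$. So the class of $x$ is $\Gamma(v,x)\cap\partial B_v$ in both $\xi_v(X)$ and $\xi_v(Y)$.
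\end{itemize}

First let $B_v$ be disjoint from $U_0$. Then $X$ and $Y$ agree on $E(B_v)$. By Lemma~\ref{lem:congestion}, all certificates of $B_v$ are disjoint from $V_0$. So (a) holds.

Now let $B_v$ meet $U_0$, and take $x\in\partial B_v\setminus U$. By the definition of $U$, we have $\Gamma(v,x)\cap\partial B_v=\{x\}$. As $x\notin U_0$, Lemma~\ref{lem:congestion} shows that $\Gamma(v,x)$ is disjoint from $V_0$. Hence $x$ is either in the class of $\fg$ in both boundary conditions, or a singleton in both. So (b) holds, with $S$ the set of $x\in\partial B_v\setminus U$ of the first kind.
\end{proof}

\section{Correlation decay and mixing time in the blocks}\label{sec:blocks}

Throughout this section, $\cG$ satisfies the conclusions of Lemma~\ref{lem:graph-sums}. Put $R_v'=0$ if $R_v=R_1$, and $R_v'=R_1$ otherwise. The ball $B_v$ contains at most one cycle of $\cG^\circ$, and this cycle lies within distance $R'_v$ of $v$. So the vertices of $B_v$ at distance more than $R_v'$ from $v$ form trees, each attached to the rest of $B_v$ by one edge.

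\subsection{Summing the influences}

We recall the series and parallel laws for the random-cluster model~\cite{Grimmett}. Give each edge the weight $p/(1-p)=e^\beta-1$. Suppose that a subgraph meets the rest of the graph only in a vertex $z$ and in $\fg$. For the purpose of computing marginals outside it, it may be replaced by a single edge $z\fg$ of some weight $e^h-1$. We call $h\in[0,\infty]$ its \emph{field} at $z$.

Fields of subgraphs in parallel add. Two edges of weights $y,y'$ in series are equivalent to one of weight $yy'/(q+y+y')$. So adding an ordinary edge in series turns the field $h$ into $\varphi(h)$, with $\varphi$ as in \eqref{eq:phi}. This is the tree recursion of~\cite[Section~3]{BG23} in logarithmic coordinates. A ghost edge has field $\beta$.

The marginal of any edge $e$ outside the subgraph is a $1$-Lipschitz function of $h$. Indeed, let $f$ be the replacement edge and $y=e^h-1$. The derivative in $h$ of the marginal of $e$ is $\frac{1+y}y\operatorname{Cov}(\mathbf 1_e,\mathbf 1_f)$. The covariance is at most $\P(f\text{ is open})\le y/(1+y)$ in absolute value.

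\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:influence}}}]
Fix $v$, $x\in\partial B_v$ and $S\subset\partial B_v\setminus\{x\}$. Let $j=R_v-R_v'-1$, and let $x=x_0,x_1,\dots,x_j$ be the path from $x$ towards $v$. Let $h_i$ be the field at $x_i$ of the tree below $x_i$, together with its ghost edges and its wirings to $\fg$. Then
\[
h_1=m+s_1,\qquad h_{i+1}=\varphi(h_i)+s_{i+1},
\]
where $s_i$ is the total field from the ghost edges at $x_i$ and from its children other than $x_{i-1}$. Adding $x$ to $S$ changes $m$ from $0$ to $\beta$ and leaves every $s_i$ unchanged.

No edge at $v$ lies in the tree below $x_j$. By the Lipschitz bound and the mean value theorem, the marginal of such an edge changes by at most $\beta\sup_m\prod_{i=1}^{j-1}\varphi'(h_i)$. If $r<i<j$, then all light vertices at most $r$ levels below $x_i$ are interior. By monotonicity of the recursion, $s_i\in[s_i^-,s_i^+]$ for these $i$, whatever $S$ is. Bounding the first $r$ factors by $1$, we obtain
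\[
I(v,x)\le\beta\,w(x_r,\dots,x_j).
\]

Now fix $x$ and sum over $v$. There are at most $M^r$ choices of $x_r$. Given $x_j$, there are at most $M^{R_v'+1}$ choices of $v$ with a given value of $R_v'$. By Lemma~\ref{lem:graph-sums}(2),
\[
\sum_{v:\,x\in\partial B_v}I(v,x)\le\beta M^{r+1}e^{C\lambda^5}\Big(e^{-c(R_1-r-1)}+M^{R_1}e^{-c(R_2-R_1-r-1)}\Big).
\]
Since $M^{R_1}=e^{O(\lambda^7)}$, the right side is at most $e^{-c\lambda^6}\le e^{-\lambda^5}$.
\end{proof}

\subsection{Local mixing}

From now on we use the continuous-time FK-dynamics, in which each edge is updated at rate one. The following bound is an instance of the canonical-path argument for graphs of small linear width~\cite{GeS,BK}.

\begin{lemma}\label{lem:local}
There is $\tau=\exp(C\lambda^9)$ with the following property. For every light vertex $v$ and every $S\subset\partial B_v$, the dynamics on $E(B_v)$ with boundary condition $[S]$ is within total-variation distance $n^{-10}$ of $\pi_v^S$ at time $\tau$, from any initial state.
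\end{lemma}

\begin{proof}
The block has at most $b=M^{R_2+1}$ edges. Identify $S$ with $\fg$. After deleting $\fg$ and at most one more edge, a forest remains. List its edges in depth-first order, always visiting the largest subtree last. List the edges from a vertex to $\fg$ when that vertex is first visited, and put the deleted edge first.

Let $F$ be an initial segment of this list. The number of vertices that meet both $F$ and its complement is at most $k=\log_2b+O(1)$. Indeed, apart from $O(1)$ of them, they are ancestors of the current vertex with an unvisited child, and the size of the current subtree at least halves below each such ancestor.

Join configurations $\omega$ and $\omega'$ by changing the edges in the listed order. Let $\sigma$ agree with $\omega'$ on $F$ and with $\omega$ elsewhere, and let $\sigma'$ be the opposite hybrid. The rank of a configuration differs by at most $k$ from the sum of the ranks of its parts inside and outside $F$. Therefore
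\[
\pi_v^S(\omega)\pi_v^S(\omega')\le q^{2k}\,\pi_v^S(\sigma)\pi_v^S(\sigma').
\]
Given a transition out of $\sigma$ on the path, $\sigma'$ determines $(\omega,\omega')$. The paths have length at most $b$, and each flip has rate at least $\min\{\ps,1-p\}$. By the canonical-path bound~\cite[Chapter~13]{LP}, the relaxation time is at most $Cbq^{2k}\le b^C$. Every configuration has probability at least $e^{-Cb}$, and $b=e^{O(\lambda^9)}$. The lemma follows.
\end{proof}

\section{Proof of main theorem}\label{sec:main}

We use the grand coupling, in which all chains share the same clocks and the same uniform variables. An updated edge becomes open if its uniform variable is at most $p$ or $\ps$, as appropriate. Since $q\ge1$, this coupling is monotone in the initial state and in the boundary condition. We also use the censoring inequality of Peres and Winkler~\cite{PW}: in a monotone system started from the top state, omitting a predetermined set of updates makes the law stochastically larger. The symmetric statement holds for the bottom state.

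\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:general}}}]
The graph has $|E|=N/2$ edges. After at most $|E|/4$ steps, the chains started from $E$ and from $\emptyset$ have disjoint supports. This gives the lower bound.

For the upper bound, apply Lemma~\ref{lem:percolation} with $\theta=\ps/2$ and $k=M$ to each pair of hubs. By a union bound and Markov's inequality, w.h.p.\ $\cG$ satisfies
\begin{equation}\label{eq:hubs}
\P\big(\text{percolation on $\cG$ with parameter $\ps/2$ does not connect all hubs}\big)\le n^{-10}.
\end{equation}
Fix a graph that satisfies \eqref{eq:hubs} and the conclusions of Theorems~\ref{thm:influence} and~\ref{thm:boundary} and of Lemma~\ref{lem:local}.

\medskip\noindent\emph{Step 1: coalescence on $\widehat\cG$.}
Let $Y_t\subset Z_t\subset X_t$ be the coupled chains on $\widehat\cG$ started from $\emptyset$, from $\hat\pi$ and from $E$. Let $\Delta(t)=\E|X_t\setminus Y_t|$. We claim that, for every $t\ge0$,
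\begin{equation}\label{eq:contraction}
\Delta(t+\tau)\le\tfrac12\Delta(t)+n^{-8}.
\end{equation}
An edge between two hubs is a loop in $\widehat\cG$, and the chains agree on it once it has been updated. Such edges contribute at most $|E|e^{-\tau}$ to $\Delta(t+\tau)$.

Assign every other edge $e$ to one of its light endpoints $v$. Let $X^v$ and $Y^v$ be the chains that follow $X$ and $Y$ until time $t$, and afterwards make only the updates in $E(B_v)$. By the censoring inequality, applied conditionally on the clocks,
\[
\P(e\in X_{t+\tau}\setminus Y_{t+\tau})=\P(e\in X_{t+\tau})-\P(e\in Y_{t+\tau})\le\P(e\in X^v_{t+\tau}\setminus Y^v_{t+\tau}).
\]

Condition on $(Y_t,Z_t,X_t)$. As $Z_t\sim\hat\pi$, except with probability $n^{-10}$ Theorem~\ref{thm:boundary} provides a set $U$ for this triple. If $v$ satisfies (a), then $X^v$ and $Y^v$ agree on $E(B_v)$ at all later times. If $v$ satisfies (b), they lie between the block chains with boundary conditions $[S]$ and $[S\cup(U\cap\partial B_v)]$. By Lemma~\ref{lem:local}, the conditional probability that they disagree at $e$ at time $t+\tau$ is then at most
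\[
\pi_v^{S\cup(U\cap\partial B_v)}(e)-\pi_v^S(e)+2n^{-10}\le\sum_{x\in U\cap\partial B_v}I(v,x)+2n^{-10}.
\]
At most $M$ edges are assigned to each $v$. By Theorem~\ref{thm:influence}, the influence terms summed over all $e$ are at most
\[
M|U|e^{-\lambda^5}\le Me^{C\lambda^2-\lambda^5}|X_t\setminus Y_t|\le\tfrac12|X_t\setminus Y_t|.
\]
Taking expectations proves \eqref{eq:contraction}. With $T=\lceil2\log_2n\rceil\tau$, it follows that $\P(X_T\ne Y_T)\le\Delta(T)=o(1)$.

\medskip\noindent\emph{Step 2: coalescence on $\cG$.}
Now run the grand coupling on $\cG$. Let $\omega_t$ be the set of edges that have been updated by time $t$ and whose latest uniform variable is at most $\ps$. Every chain contains $\omega_t$. For $t\ge1$, $\omega_t$ is a percolation configuration with parameter at least $\ps/2$.

Under the measure in \eqref{eq:hubs}, a given edge $e$ is closed with probability at least $1/2$. So $\omega_t\setminus\{e\}$ fails to connect the hubs with probability at most $2n^{-10}$. Hence the expected number of times $t\in[1,T+1]$ at which an edge $e$ is updated while $\omega_{t^-}\setminus\{e\}$ fails to connect the hubs is at most $2T|E|n^{-10}=o(1)$.

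If there is no such time, then during $[1,T+1]$ every chain on $\cG$ follows the update rule of $\widehat\cG$. It therefore stays between the extremal chains on $\widehat\cG$ started at time $1$. By Step~1, all chains on $\cG$ have coalesced by time $T+1$, with probability $1-o(1)$. With probability $1-o(1)$ this takes at most $2|E|(T+1)\le n\exp(\lambda^{10})$ updates. The bound on $\tmix$ follows.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:power}}}]
We check that the i.i.d.\ degrees almost surely satisfy the hypotheses of Theorem~\ref{thm:general}(i) or of Theorem~\ref{thm:slow}. By the law of large numbers, the sequence has limit $\rho$, with any $\alpha<\zeta-2$.

It is graphical for large $n$ by the Erd\H{o}s--Gallai criterion. For $k\ge\sqrt N+1$ we have $k(k-1)\ge N$. For smaller $k$, the $k$ largest degrees sum to $o(n)$, while $n-k$ other vertices have positive degree.

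The number of hubs is, up to one, binomial with mean $\Theta(nM^{1-\zeta})$. So the sequence has hubs, by a Chernoff bound and the Borel--Cantelli lemma. For $\zeta\le3$, Example~\ref{ex:laws} gives \eqref{eq:hazard} for all $k$. For $\zeta>3$ the empirical second moment converges to $\sum_kk^2\rho_k<\infty$, and $k_0\ge2$ gives $\E[D]>1$.
\end{proof}

\section{Exponential slowdowns}\label{sec:slow}

Both lower bounds use the conductance inequality~\cite[Chapter~7]{LP}. If a set $\mathcal S$ of states has stationary probability at most $1/2$, then $\tmix$ is at least a quarter of that probability divided by the stationary flow out of $\mathcal S$.

\subsection{The FK-dynamics when the variance is finite}

We first show that small edge sets are nearly forests.

\begin{lemma}\label{lem:sparse}
For all $\delta\in(0,1)$ and $C_0\ge1$ there is $u\in(0,1)$ such that the following holds. Suppose that $(\vdn)_n$ has limit $\rho$, and that for some fixed $K\ge1$ and all large $n$,
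\[
N\ge\frac n{C_0},\qquad\sum_{v:\,d_v\le K}d_v^2\le C_0n,\qquad\sum_{v:\,d_v>K}d_v\le\frac{\delta un}{8K}.
\]
Let $s=\lfloor un/K^2\rfloor$. Then $s\le N/8$, and w.h.p.\ every set $F$ of $s$ edges has $\cyc(F)\le\delta s$.
\end{lemma}

\begin{proof}
We take $u\le1/(8C_0)$, so that $s\le N/8$. By Lemma~\ref{lem:pairing}, any $j\le s$ given pairs are present with probability at most $(2/N)^j$. Call a vertex small if its degree is at most $K$. The expected number of cycles of length at most $4/\delta$ on small vertices is $O(1)$, so w.h.p.\ there are at most $\log n$ of them.

Suppose that $|F|=s$ and $\cyc(F)>\delta s$, and let $F'$ be the $2$-core of $F$. At most $\delta s/8+1$ components of $F'$ contain a vertex that is not small. At most $\delta s/4$ have more than $4/\delta$ edges, and each of the others contains one of the short cycles above. So $F'$ has at most $\delta s/2$ components. As $\cyc(F')=\cyc(F)$, the graph $F'$ has $j\le s$ edges and at most $j-\delta s/2$ vertices.

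We count the possible sets of $2j$ half-edges of $F'$. Each small vertex contributes none or at least two, and at most $j-\delta s/2$ small vertices contribute. Put $z=1/K$, and note that $(1+z)^d-1-dz\le(dz)^2$ for $d\le K$. Marking half-edges by $z$ and small vertices by $u$, the number of such sets is at most
\[
z^{-2j}u^{-(j-\delta s/2)}\prod_{v:\,d_v>K}(1+z)^{d_v}\prod_{v:\,d_v\le K}\big(1+ud_v^2z^2\big)\le\Big(\frac{K^2}u\Big)^ju^{\delta s/2}e^{(1+C_0)(s+1)}.
\]
Each set can be paired in at most $(2j)^j$ ways, and $4jK^2/(uN)\le4C_0$. So the expected number of such subgraphs $F'$ is at most $s\,(4C_0)^su^{\delta s/2}e^{(1+C_0)(s+1)}$. This is $o(1)$ if $u$ is small enough in terms of $\delta$ and $C_0$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:slow}}}]
By Lemma~\ref{lem:percolation} with $\theta=1$, there is $\delta_0\in(0,1)$ such that w.h.p.\ $\cyc(E)\ge\delta_0|E|$. Apply Lemma~\ref{lem:sparse} with $\delta=\delta_0/4$. Its hypotheses hold for a large $K$, since convergence of the second moment gives
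\[
\limsup_n\frac Kn\sum_{v:\,d_v>K}d_v\le\sum_{k>K}k^2\rho_k,
\]
and the right side tends to $0$ as $K\to\infty$.

Write $p/(1-p)=q^b$ with $1-\delta_0\le b\le1-\delta_0/2$. Then $\pi_\cG(\omega)$ is proportional to $q^{\cyc(\omega)-(1-b)|\omega|}$. This weight equals $1$ at $\omega=\emptyset$, is at least $1$ at $\omega=E$, and is at most $q^{-\delta_0s/4}$ whenever $|\omega|=s$. Since $s=\Theta(n)$, for large $q$ we have
\[
\pi_\cG(|\omega|=s)\le2^{|E|}q^{-\delta_0s/4}\min\{\pi_\cG(\emptyset),\pi_\cG(E)\}\le e^{-n}\min\{\pi_\cG(\emptyset),\pi_\cG(E)\}.
\]
One of the sets $\{|\omega|<s\}$ and $\{|\omega|>s\}$ has probability at most $1/2$. The flow out of it is at most $\pi_\cG(|\omega|=s)$. Hence $\tmix\ge e^n/4$.
\end{proof}

\begin{remark}\label{rem:tail}
Let $\rho=(1-\eps)\delta_3+\eps\rho'$, where $\rho'$ is a power law on $\{3,4,\dots\}$ with exponent in $(2,3]$, and draw i.i.d.\ degrees from $\rho$. Then \eqref{eq:hazard} holds for all large $k$. The minimum degree is at least $3$, so $\cyc(E)\ge|E|/3$. For small $\eps$, Lemma~\ref{lem:sparse} applies with $\delta=1/12$, $C_0=9$ and $K=3$. The proof above then gives exponentially slow mixing for large $q$ on an interval of values of $p$. So the all-temperature conclusion of Theorem~\ref{thm:general} needs an assumption on the bulk of the degree distribution, and not only on its tail.
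\end{remark}

\subsection{The Potts Glauber dynamics when the variance is infinite}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:potts}}}]
Let $H=\{v:d_v\ge k\}$ for a large constant $k$. Since $\rho$ has unbounded support, $|H|=\Omega(n)$. Since $\sum_vd_v^{1+\alpha}=O(n)$, we can choose $k$ so that Lemma~\ref{lem:percolation} applies to $H$ with $\theta=\ps$. By Markov's inequality, w.h.p.\ $\cG$ is such that percolation with parameter $\ps$ has a cluster containing more than $3|H|/4$ vertices of $H$, with probability at least $1-e^{-cn}$.

This event is increasing, and $\pi_\cG$ dominates percolation with parameter $\ps$. Coloring the clusters, we see that with $\mu_\cG$-probability at least $1-e^{-cn}$, a single spin occupies more than three quarters of $H$.

Let $\mathcal S$ be the set of configurations in which spin $1$ occupies more than half of $H$. By symmetry, $1/(2q)\le\mu_\cG(\mathcal S)\le1/2$. The dynamics can leave $\mathcal S$ only from a configuration in which spin $1$ occupies at most $|H|/2+1$ vertices of $H$. In such a configuration no spin occupies more than three quarters of $H$. So the flow out of $\mathcal S$ is at most $e^{-cn}$, and $\tmix\ge e^{cn}/(8q)$.
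\end{proof}

\end{document}
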